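# Sharp complexity of coordinate-free stochastic first order methods in $k$-wise symmetric heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex stochastic optimization in unrestricted dimension, with smoothness $L$, initial gap $\Delta$, and gradient noise whose $p$-th moment is at most $\sigma^p$, $p\in[1,2]$. If the whole noise vector is symmetric and $p>1$, medoid gradient sampling finds an $\varepsilon$-stationary point with $\mathcal O(L\Delta\sigma^2\varepsilon^{-4})$ samples. We determine how far this symmetry can be weakened for coordinate-free methods, meaning those that commute with orthogonal maps, as the medoid does. Suppose only that every $k$ coordinates of the noise are jointly symmetric. For $p>1$ and small $\varepsilon$, the optimal complexity of such methods in expected gradient norm is
$$\frac{L\Delta\sigma^2}{\varepsilon^4}\Big(1+\frac{\sigma}{k\varepsilon}\Big)^{\frac{2-p}{p-1}},$$
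up to factors depending only on $p$. For $p=1$ the last factor becomes $\exp(\Theta(\sigma/(k\varepsilon)))$. Hence, for $p<2$, these methods can attain the finite-variance complexity exactly when $k=\Omega(\sigma/\varepsilon)$. The lower bound also covers every rule that selects or reweights sampled gradients. The matching method is efficient in samples; we do not bound its running time.

## 1 Introduction

Heavy-tailed gradient noise slows down stochastic optimization. With finite variance, an $\varepsilon$-stationary point of a smooth function costs $\Theta(\varepsilon^{-4})$ stochastic gradients [6, 17]. With only a moment of order $p\in(1,2)$, it costs $\Theta(\varepsilon^{-(3p-2)/(p-1)})$ [3, 4, 5].

Symmetry can remove this loss. Vukovic and Jakovetic [1] split a batch into chunks and step along the medoid of the chunk gradients. Their method, R-SGD-Mini, needs $\mathcal O(\varepsilon^{-4})$ samples when the noise $\nu$ is absolutely continuous and has the same law as $-\nu$. They present the medoid as a cheap substitute for the geometric median which, unlike the element-wise median, does not depend on the choice of coordinates. However, their assumption concerns the joint law of all coordinates, while element-wise methods need only symmetric marginals [7, 8]. We ask how much joint symmetry is needed by any method that is independent of coordinates.

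**Technical novelty and contributions.** Call the noise *$k$-wise symmetric* if every $k$ of its coordinates form a symmetric vector. The case $k=1$ is marginal symmetry, and $k=\infty$ is the symmetry assumed in [1]. Put
$$\mathcal R_p(u)=(1+u)^{\frac{2-p}{p-1}}\quad(1<p\le2),\qquad \mathcal R_1(u)=e^u .$$
Let $N_{p,k}(\varepsilon)$ be the optimal complexity of coordinate-free methods in unrestricted dimension (Section 2). For all $k$ and all $\varepsilon\le c\min\{\sigma,\sqrt{L\Delta}\}$ we prove
$$c\,\frac{L\Delta\sigma^2}{\varepsilon^4}\,\mathcal R_p\Big(\frac{c\sigma}{k\varepsilon}\Big)\ \le\ N_{p,k}(\varepsilon)\ \le\ C\,\frac{L\Delta\sigma^2}{\varepsilon^4}\,\mathcal R_p\Big(\frac{C\sigma}{k\varepsilon}\Big),\tag{1}$$
where $c,C$ depend only on $p$. This has three consequences for coordinate-free methods.

1. Under full symmetry, the complexity obtained in [1] is optimal.
2. For $p<2$, that complexity remains attainable if and only if $k=\Omega(\sigma/\varepsilon)$.
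3. For $p>1$, symmetry of any fixed order leaves the same exponent as no symmetry. For $p=1$, it leaves a complexity exponential in $1/\varepsilon$.

Averaging $k$ randomly sampled coordinates estimates a projection of $\nu$ to accuracy $\|\nu\|/\sqrt k$, which suggests a threshold at $k\approx(\sigma/\varepsilon)^2$. The true threshold is the square root of this. The gain comes from quantum mean estimation, which reaches accuracy $\|\nu\|/k$ with $k$ queries. We use it only as a proof device, and our algorithm is classical. The lower bound rests on a new noise law that is exactly $k$-wise symmetric, but whose typical samples are nearly orthogonal to their mean.

**Literature review.** The lower bounds in [3, 4, 5, 6] reveal a coordinate through a rare Bernoulli event, so their noise has an asymmetric marginal. Upper bounds under full symmetry appear in [1, 2], and under marginal symmetry in [7, 8]. The element-wise median of three samples is listed in [9, Table 76] for nonconvex problems with symmetric marginals and a first moment. We know of no earlier complexity result for the intermediate orders $k$. Table 1 compares the bounds.

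| Symmetry | Methods | Complexity divided by $L\Delta\sigma^2/\varepsilon^4$ | Source |
|---|---|---|---|
| none, $p>1$ | all | $\Theta((\sigma/\varepsilon)^{(2-p)/(p-1)})$ | [3, 4, 5] |
| full, $p>1$ | medoid | $\mathcal O(1)$ | [1] |
| marginal, $p\ge1$ | element-wise median | $\mathcal O(1)$ | [7, 9], Example 1 |
| $k$-wise, $p>1$ | coordinate-free | $\Theta((1+\sigma/(k\varepsilon))^{(2-p)/(p-1)})$ | Theorems 1, 2 |
| $k$-wise, $p=1$ | coordinate-free | $\Theta(1)\,e^{\Theta(\sigma/(k\varepsilon))}$ | Theorems 1, 2 |

*Table 1: Dimension-free sample complexity for small $\varepsilon$.*

Several of our tools come from earlier work. Sums of dependent symmetric variables can have unexpected centers [10, 11], and the pattern $(1,1,-2)$ in our noise follows [12, Example 2.6]. Our hard objective is a variant of the block chain of Peng, Tang and Jia [13], which builds on [20]. The unitary matrix in Lemma 4, and the idea of studying its eigenphases, are due to Kothari and O'Donnell [14]. Expanding its powers is the polynomial method [15]. Fitting a vector to robust directional estimates is a standard approach to mean estimation; see, for example, [16].

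**Paper organization.** Section 2 defines the model and the algorithm. Section 3 constructs the hard noise and analyzes the estimator. Section 4 proves (1), Section 5 gives two examples, and Section 6 concludes. Appendix A states the standard results we use.

**Notation.** The norm is Euclidean, $\Pi_V$ is the orthogonal projection onto $V$, and $\mathrm i=\sqrt{-1}$. The positive constants $c,C$ depend at most on $p$ and may change between occurrences.

## 2 Problem model and proposed algorithm

**Assumption 1.** The function $F:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $F(0)-\inf F\le\Delta$.

**Assumption 2.** A query at $x$ returns $\nabla F(x)+\nu$, where the law of $\nu$ given the past depends only on $x$. For given $p\in[1,2]$ and $k\in\{1,2,\dots,\infty\}$, and for every $x$:

1. $\mathbb E\|\nu\|^p\le\sigma^p$;
2. $(\nu_j)_{j\in S}$ and $(-\nu_j)_{j\in S}$ have the same law whenever $|S|\le k$.

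In particular, $\mathbb E\nu=0$. We do not require the replies to be gradients of per-sample losses.

A method makes queries $x^1,\dots,x^N$, receives replies $g^1,\dots,g^N$, and outputs $x^{N+1}$. Each sample in a batch counts as one query. The method is *coordinate-free* if applying any orthogonal map to all past queries and replies transforms the conditional law of the next point by the same map. We define $N_{p,k}(\varepsilon)$ as the least $N$ such that, in every dimension, some coordinate-free method achieves $\mathbb E\|\nabla F(x^{N+1})\|\le\varepsilon$ on all instances satisfying Assumptions 1 and 2.

The lower bound holds for a larger class. A *span method* draws a fresh standard Gaussian vector $z^t$ at time $t$ and chooses
$$x^t\in\operatorname{span}\{g^1,\dots,g^{t-1},z^1,\dots,z^t\}.$$
The coefficients may depend on the past and even on full knowledge of the instance. This includes SGD started at the origin with the medoid, the geometric median or any rule for selecting chunks, combined with norm clipping, normalization, momentum or growing batches. It excludes element-wise operations.

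**Remark 1.** Every coordinate-free method can be realized as a span method. Let $H$ be the span of the past queries and replies. The conditional law of $x^t$ is invariant under orthogonal maps of $H^\perp$. Hence the direction of $\Pi_{H^\perp}x^t$ can be replaced by that of $\Pi_{H^\perp}z^t$ without changing the law. The resulting point lies in $H+\mathbb Rz^t$, and the claim follows by induction.

Our algorithm uses a score function adapted to a finite $k$. Let $r=\lceil k/2\rceil$ and
$$P(\phi)=\int_0^\phi\frac{\sin^2(ru)}{r\sin^2u}\cos u\,du .$$
Since $\sin^2(ru)/\sin^2u=\sum_{|j|<r}(r-|j|)e^{2\mathrm iju}$, the function $P$ is a sine polynomial of degree $2r-1\le k$. It increases on $[0,\pi/2]$ and satisfies $P(\pi-\phi)=P(\phi)$ and $|P|\le\pi/2$. Set
$$\psi(t)=P(2\arctan(t/r))\quad(|t|\le r),\qquad \psi(t)=\psi(r)\operatorname{sign}t\quad(|t|>r).$$
For $|t|<r$ and $\phi=2\arctan(t/r)$,
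$$\psi'(t)=\frac{2\cos\phi}{1+t^2/r^2}\Big(\frac{\sin r\phi}{r\sin\phi}\Big)^2 .$$
If $|t|\le1/2$, then $|\phi|\le1/r$, so $\psi'(t)\ge1.6\cos(1)\sin^2(1)>1/2$. Therefore
$$\psi\text{ is odd, nondecreasing and 2-Lipschitz},\qquad|\psi|\le2,\qquad\psi'\ge\tfrac12\text{ on }[-\tfrac12,\tfrac12].\tag{2}$$

**Algorithm 1** (normalized SGD with directional estimates).

*Require:* $k,n,T,\sigma,L,\varepsilon$, a scale $\tau_0>0$ and a ratio $\rho\ge2$. Put $\tau_j=\rho^j\tau_0$ and $\eta=1/250$. Start at $x=0$ and repeat the following steps $T$ times.

1. Query $x$ to obtain $3n$ replies $X_i,X_i',X_i''$, $i\le n$.
2. Let $Z_i=(X_i'-X_i'')\mathbf 1\{\|X_i'-X_i''\|\le\sigma/\eta\}$ and $\widehat\Sigma=\frac1n\sum_iZ_iZ_i^\top$.
3. Let $E_0$ be the spectral subspace of $\widehat\Sigma$ for eigenvalues in $[0,\eta^2\tau_0^2]$. For $j\ge1$, let $E_j$ be the one for $(\eta^2\tau_{j-1}^2,\eta^2\tau_j^2]$.
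4. For each $E_j\ne\{0\}$, let $\mathcal Z_j$ be the set of pairs $(\theta,t)$ such that $\theta\in E_j$, $\|\theta\|=1$ and $\sum_i\psi((\langle\theta,X_i\rangle-t)/\tau_j)=0$.
5. Let $a_j$ be the least-norm minimizer of $\max_{(\theta,t)\in\mathcal Z_j}|t-\langle\theta,a\rangle|$ over $a\in E_j$. Put $\widehat g=\sum_ja_j$.
6. If $\widehat g\ne0$, replace $x$ by $x-(\varepsilon/L)\,\widehat g/\|\widehat g\|$.

*Output* one of the $T$ queried iterates uniformly at random.

The set $\mathcal Z_j$ is compact and contains a pair for every unit $\theta\in E_j$. The objective in Step 5 is convex and coercive, so $a_j$ is well defined. Every step commutes with orthogonal maps, so the algorithm is coordinate-free. For $p=1$ we will redraw $\tau_0$ independently at each iteration.

## 3 Intermediate results

Lemmas 1–3 build the hard instance, and Lemmas 4 and 5 analyze the estimator. The first lemma supplies a random fraction and a random sign that cancel all interactions among two to $k$ coordinates.

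**Lemma 1.** *For every finite $k$ there is a random pair $(\alpha,s)\in(0,1]\times\{\pm1\}$ such that*
$$\mathbb E[s\alpha]=c_0k^{-2},\qquad\mathbb E[s\alpha^j]=0\quad(2\le j\le k),\qquad\mathbb E\alpha\le Ck^{-2},\qquad\mathbb E\alpha^2\le Ck^{-4},$$
*where $c_0>0$ is an absolute constant.*

*Proof.* Fix an even real Schwartz function $\chi$ with $\int\chi(u)\cos(\omega u)\,du=-\omega^2$ for $|\omega|\le1$. Such a function is the inverse Fourier transform of $-\omega^2$ times an even smooth cutoff. Then $\int\chi h=h''(0)$ for every cosine sum $h$ with frequencies at most $1$.

Let $\xi$ have density $|\chi|/\|\chi\|_1$. Put $s=\operatorname{sign}\chi(\xi)$ and $\alpha=\sin^2(\xi/2k)$. For $j\le k$, the function $\sin^{2j}(u/2k)$ is such a cosine sum. Its second derivative at $0$ is $1/(2k^2)$ if $j=1$ and zero if $j\ge2$. The moment bounds follow from $\alpha\le\xi^2/(4k^2)$. ∎

Write $H_p(\ell)=1+\int_1^\ell u^{p-2}du$. The next lemma constructs coordinates that are $k$-wise symmetric about $1$, although their long-run average is usually $0$.

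**Lemma 2.** *Let $k$ be finite and $\ell\ge1$. There are random variables $y_1,y_2,\dots$ that are i.i.d. given a $\sigma$-algebra $\mathcal G$, with conditional mean $m$ and conditional variance $v\in(0,\infty)$, such that:*

*(a) $(y_1-1,\dots,y_k-1)$ is symmetric;*

*(b) $\mathbb E[((m-1)^2+v)^{p/2}]\le(C_0k)^pH_p(\ell)$, for a constant $C_0$;*

*(c) $\mathbb E[m^2/v]\le C/(k^2\ell)$.*

*Proof.* Put $\Lambda=k^2\ell$ and $\kappa=3k^2/(2c_0\ln2)$. Let $\mathcal G$ be generated by a Poisson process on $(0,\Lambda]$ with intensity $\kappa u^{-2}du$, whose points carry independent marks $(\alpha,s)$ from Lemma 1. For each point and each $i$, independently draw $\zeta_i\in\{1,-2,0\}$ with probabilities $2\alpha/3$, $\alpha/3$ and $1-\alpha$. Define
$$y_i=\sum_{\text{points }(u,\alpha,s)}s\,u\,\zeta_i\,\mathbf 1\{|u\zeta_i|\le\Lambda\}.$$

Given $\mathcal G$, a term with $u\le\Lambda/2$ has mean $0$ and variance $2\alpha u^2$. There are finitely many terms with $u>\Lambda/2$. Each has mean $\frac23s\alpha u$ and variance between $\frac29\alpha u^2$ and $2\alpha u^2$. Since $\mathbb E\sum\alpha u^2=\kappa\Lambda\,\mathbb E\alpha<\infty$, the series converges in conditional $L^2$, and $0<v\le2\sum\alpha u^2<\infty$ almost surely.

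(a) Keep only the points with $u>\delta$, where $\delta<\Lambda/2$. The first $k$ coordinates then form a compound Poisson vector. Its log-characteristic function at $t\in\mathbb R^k$ is
$$\kappa\int_\delta^\Lambda\Big(\mathbb E\prod_{i=1}^k\big(1+\alpha\,e_u(st_i)\big)-1\Big)\frac{du}{u^2},\tag{3}$$
where
$$e_u(t)=\tfrac23(e^{\mathrm iut}-1)+\tfrac13(e^{-2\mathrm iut}-1)\mathbf 1\{u\le\Lambda/2\}.$$
Changing the sign of $s$ conjugates the product. Its imaginary part is thus $s$ times a polynomial in $\alpha$ of degree at most $k$, with no constant term. By Lemma 1 only the linear term survives the expectation, and it gives $c_0k^{-2}\sum_i\operatorname{Im}e_u(t_i)$. Substituting $u\mapsto u/2$ in the second part of $e_u$ shows that
$$\int_\delta^\Lambda\operatorname{Im}e_u(t)\frac{du}{u^2}=\frac23\int_\delta^{2\delta}\frac{\sin ut}{u^2}\,du\ \longrightarrow\ \frac23\,t\ln2\qquad(\delta\to0).$$
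By the choice of $\kappa$, the imaginary part of (3) tends to $\sum_it_i$. Hence $(y_i-1)_{i\le k}$ has a real characteristic function.

(c) Let $A=\sum_{u>\Lambda/2}\alpha$. By Cauchy–Schwarz,
$$m^2\le\tfrac49A\sum_{u>\Lambda/2}\alpha u^2\le2Av .$$
Moreover, $\mathbb EA=\kappa\,\mathbb E\alpha/\Lambda\le C/\Lambda$.

(b) We have $|m|\le\Lambda A$, $\mathbb E[\Lambda A]\le C$, and
$$\mathbb E[(\Lambda A)^2]=\Lambda\kappa\,\mathbb E\alpha^2+(\kappa\,\mathbb E\alpha)^2\le C\ell .$$
Hölder's inequality gives $\mathbb E|m|^p\le C\ell^{p-1}\le CH_p(\ell)$. To bound $v$, use Jensen's inequality for the points with $u\le k^2$ and subadditivity of $x^{p/2}$ for the others:
$$\mathbb Ev^{p/2}\le(2\kappa k^2\,\mathbb E\alpha)^{p/2}+2\kappa\,\mathbb E[\alpha^{p/2}]\int_{k^2}^{k^2\ell}u^{p-2}du\le Ck^pH_p(\ell).$$
Together these bounds prove (b). ∎

We next define the objective, following [13]. Fix a smooth nondecreasing function $\Gamma$ equal to $0$ on $(-\infty,1/8]$ and to $1$ on $[1/4,\infty)$. Let $e=(1,\dots,1)/\sqrt D\in\mathbb R^D$. For $x=(x_1,\dots,x_T)\in(\mathbb R^D)^T$, put $\varrho_i=\sqrt{1+\|x_i\|^2}$, $q_i=\langle e,x_i\rangle/\varrho_i$ and $q_0=1$. Define
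$$f(x)=\sum_{i=1}^T\Big[\tfrac12\|x_i\|^2-\Gamma(q_{i-1})(1+q_i)\Big].$$
Its gradient in block $i$ is
$$\nabla_if=\Big(1+\frac{c_iq_i}{\varrho_i^2}\Big)x_i-\frac{c_i}{\varrho_i}e,\qquad c_i=\Gamma(q_{i-1})+\Gamma'(q_i)(1+q_{i+1}),\tag{4}$$
where the second term of $c_i$ is absent for $i=T$.

**Lemma 3.** *The gradient of $f$ is $L_0$-Lipschitz for an absolute constant $L_0$, and $f(0)-\inf f\le2T$. If $q_T\le1/4$, then $\|\nabla f(x)\|\ge1/4$.*

*Proof.* The function $q_i$ and its first two derivatives are bounded independently of $D$. The Hessian of $f$ is therefore block tridiagonal with uniformly bounded blocks. Also, $f(0)=-1$ and $f\ge-2T$.

Let $i$ be the first index with $q_i\le1/4$, so that $c_i\ge1$. If $\|x_i\|\le1$, then
$$-\langle e,\nabla_if\rangle=c_i(1-q_i^2)/\varrho_i-q_i\varrho_i .$$
This is at least $1/(2\sqrt2)$ when $q_i\le0$, and at least $7/(16\sqrt2)>1/4$ when $q_i>0$.

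Now suppose $\|x_i\|>1$. If $q_i\le0$, then $\langle x_i,\nabla_if\rangle=\|x_i\|^2-c_iq_i/\varrho_i^2\ge\|x_i\|^2$. If $q_i>0$, the part of (4) orthogonal to $e$ has squared norm at least $\|x_i\|^2-q_i^2\varrho_i^2\ge7/8$. ∎

We turn to the upper bound. Write $b(\lambda)=\mathbb E\min\{1,\|\nu\|^2/\lambda^2\}$. The next lemma converts $k$-wise symmetry into approximate symmetry in every direction. The factor $r$ on its right side is the source of the threshold $\sigma/\varepsilon$.

**Lemma 4.** *If $\nu$ is $k$-wise symmetric, then for every unit vector $\theta$ and every $\tau>0$,*
$$|\mathbb E\,\psi(\langle\theta,\nu\rangle/\tau)|\le18\,b(r\tau).$$

*Proof.* Discard the coordinates with $\theta_j=0$, which can only decrease $b$. Put $w=\nu/(r\tau)$ and $m=\langle\theta,w\rangle$. As in [14], consider the unitary matrix
$$U=(2\theta\theta^\top-I)\operatorname{diag}\Big(\frac{\theta_j+\mathrm iw_j}{\theta_j-\mathrm iw_j}\Big).$$
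Let $(u_l)$ be an orthonormal eigenbasis with eigenvalues $e^{\mathrm i\phi_l}$. Put $\pi_l=|u_l^*\theta|^2$, so that $\sum_l\pi_l=1$. Writing $P(\phi)=\sum_{j\le k}\gamma_j\sin j\phi$, define
$$\Phi(w)=\sum_l\pi_lP(\phi_l)=\sum_{j\le k}\gamma_j\operatorname{Im}(\theta^\top U^j\theta).$$
Each $\theta^\top U^j\theta$ is a fixed real linear combination of products of $j$ entries of the diagonal factor. Such a product is bounded, involves at most $k$ coordinates of $w$, and is conjugated under $w\mapsto-w$. Hence $\mathbb E\Phi(w)=0$.

We claim that
$$|\Phi(w)-P(2\arctan m)|\le18\|w\|^2.\tag{5}$$
By continuity we may assume $m\ne0$. Direct calculation gives
$$(U-I)(\theta-\mathrm iw)=2\mathrm im\,\theta .$$
Thus $\pi_l>0$ implies $e^{\mathrm i\phi_l}\ne1$. For these $l$, put $z_l=\cot(\phi_l/2)$. Multiplying by $u_l^*$ and using $2\mathrm i/(e^{\mathrm i\phi_l}-1)=z_l-\mathrm i$, we get
$$(mz_l-1)\,u_l^*\theta=-\mathrm i\,u_l^*(w-m\theta).$$
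Since $w-m\theta$ is orthogonal to $\theta$, it follows that
$$\sum_l\pi_l(mz_l-1)=0,\qquad\sum_l\pi_l(mz_l-1)^2\le\|w\|^2.\tag{6}$$

Define $h$ on $\mathbb R$ by $h(y)=P(\phi)$ for $y=m\cot(\phi/2)$. Then $y\,\partial_y=-\sin\phi\,\partial_\phi$, so
$$yh'(y)=-\cos\phi\,\frac{\sin^2r\phi}{r\sin\phi},\qquad(y\partial_y)^2h=\cos\phi\sin2r\phi-\frac{\sin^2r\phi}{r\sin\phi}.$$
Hence $|h|\le2$, $|yh'|\le1$ and $|y^2h''|\le3$. Taylor's theorem for $|y-1|\le1/2$, and the first two bounds otherwise, give
$$|h(y)-h(1)-h'(1)(y-1)|\le18(y-1)^2 .$$
Take $y=mz_l$ and average with weights $\pi_l$. Since $h(1)=P(2\arctan m)$, (6) yields (5).

If $\|w\|\le1$, then $P(2\arctan m)=\psi(rm)$. In all cases $|\Phi(w)-\psi(rm)|\le4$. Thus $|\Phi(w)-\psi(rm)|\le18\min\{1,\|w\|^2\}$, and we take expectations. ∎

**Lemma 5.** *Let Assumption 2 hold at $x$ with finite $k$. Put $b_j=b(r\tau_j)$ and*
$$\mathcal E=\sum_{j\ge0}\tau_jb_j+\frac{r^2\tau_0}{n}+\frac{\rho\sigma}{\sqrt n}.$$
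*If $\mathcal E\le c\tau_0$, then Steps 1–5 of Algorithm 1 give $\|\widehat g-\nabla F(x)\|\le C\mathcal E$ with probability at least $0.97$.*

*Proof.* Write $\mu=\nabla F(x)$. The estimator is exact if $\nu=0$ almost surely, so we may assume that all $b_j>0$.

*Step 1: the population equation.* Apply Fact A.1 to $|\langle\theta,Z_i\rangle|$, followed by Markov's inequality. With probability at least $0.99$, for all unit $\theta$,
$$\mathbb E|\langle\theta,Z\rangle|\le(\theta^\top\widehat\Sigma\theta)^{1/2}+\frac{400\sigma}{\eta\sqrt n},$$
where $Z$ is an independent copy of $Z_1$. Condition on the $X_i',X_i''$ and assume this event. For small $c$, the right side is at most $2\eta\tau_j$ on the unit sphere of $E_j$.

Fix such a $\theta$. Let $W=\psi(\langle\theta,\nu\rangle/\tau_j)$, and let $(\nu',W')$ be an independent copy of $(\nu,W)$. By (2) and Lemma 4,
$$\mathbb E|W|\le\mathbb E|W-W'|+|\mathbb EW|\le4\eta+4\,\mathbb P(\|\nu-\nu'\|>\sigma/\eta)+18b_j\le13\eta,$$
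where we used $\mathbb E\|\nu\|\le\sigma$ and $b_j\le c$. We have $|W|\ge1/8$ whenever $|\langle\theta,\nu\rangle|\ge\tau_j/4$, so this event has probability at most $104\eta<1/2$. The slope bound in (2) now gives
$$\mathbb E\,\psi(\langle\theta,\nu\rangle/\tau_j-\delta)\le18b_j-\delta/4\qquad(0\le\delta\le1/4).\tag{7}$$

*Step 2: sampling error.* Let $\Xi_j(\delta)$ be the largest absolute difference, over unit $\theta\in E_j$, between the left side of (7) and its empirical version based on the $X_i-\mu$. We consider only those $j$ with $E_j\ne\{0\}$.

For $j=0$, fix $\delta_0=5000(b_0+r^2/n)$ and subtract the constant $\psi(-\delta_0)$ from the integrand. Split it according to whether $\|\nu\|\le r\tau_0$. Bound it by $4$ when $\|\nu\|>r\tau_0$, and apply Fact A.1 to the other part. This gives
$$\mathbb E\,\Xi_0(\delta_0)\le8b_0+8r\sqrt{b_0/n}\le12(b_0+r^2/n).$$
With probability at least $0.99$, therefore, $18b_0+\Xi_0(\delta_0)<\delta_0/4$.

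For $j\ge1$, put $\Xi_j=\sup_\delta\Xi_j(\delta)$ and $\delta_j=5(18b_j+\Xi_j)$. The integrand is bounded and its superlevel sets are halfspaces. Fact A.2 thus gives $\mathbb E\,\Xi_j^2\le C\dim(E_j)/n$. Moreover,
$$\sum_{j\ge1}\eta^2\tau_{j-1}^2\dim E_j\le\operatorname{tr}\widehat\Sigma\le\sigma^2/\eta^2 .$$
Hence $\sum_{j\ge1}\tau_j^2\Xi_j^2\le C\rho^2\sigma^2/n$ with probability at least $0.99$.

*Step 3: the fitted vector.* On these events $\sum_j\tau_j^2\delta_j^2\le C\mathcal E^2$, so every $\delta_j\le1/4$ when $c$ is small. By (7), the empirical average at $\delta_j$ is negative for every unit $\theta\in E_j$. Using this for $\theta$ and $-\theta$, with monotonicity and oddness of $\psi$, we obtain
$$|t-\langle\theta,\mu\rangle|\le\tau_j\delta_j\qquad\text{for all }(\theta,t)\in\mathcal Z_j .$$
The minimizer $a_j$ fits these pairs at least as well as $\Pi_{E_j}\mu$, so $\|a_j-\Pi_{E_j}\mu\|\le2\tau_j\delta_j$. Summing squares over the orthogonal subspaces proves the lemma. ∎

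## 4 Main results

Subsection 4.1 proves the left inequality in (1), and Subsection 4.2 proves the right one.

### 4.1 Lower bound for coordinate-free and span methods

**Theorem 1.** *For each $p\in[1,2]$ there is $c>0$ with the following property. Let $k\in\{1,2,\dots,\infty\}$, $\varepsilon\le c\min\{\sigma,\sqrt{L\Delta}\}$ and*
$$N\le c\,\frac{L\Delta\sigma^2}{\varepsilon^4}\,\mathcal R_p\Big(\frac{c\sigma}{k\varepsilon}\Big).$$
*In some finite dimension there is an instance satisfying Assumptions 1 and 2, with absolutely continuous noise, on which every span method obeys*
$$\mathbb P\Big(\min_{t\le N+1}\|\nabla F(x^t)\|\ge4\varepsilon\Big)\ge\frac12 .$$

By Remark 1, Theorem 1 applies to coordinate-free methods. It controls all iterates, so it also bounds from below the time-averaged squared gradient norm used in [1].

*Proof.* We first give a reduction for any sequence $(y_i)$ that is $k$-wise symmetric about $1$ and conditionally i.i.d., with conditional mean $m$ and variance $v\in(0,\infty)$. Suppose that
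$$\mathbb E[((m-1)^2+v)^{p/2}]\le\lambda^p,\qquad\mathbb E[m^2/v]\le\beta .$$
Put $Y=(y_1,\dots,y_D)/\sqrt D$. Then $Y-e$ is $k$-wise symmetric, and conditional Jensen gives $\mathbb E\|Y-e\|^p\le\lambda^p$.

*Step 1: the oracle.* For the function $f$ of Lemma 3, let
$$\iota(x)=1+\max\{0\le i\le T:q_i>1/8\}.$$
In (4), $c_i=0$ for $i>\iota$, and $c_\iota\in[0,1]$ if $\iota\le T$. The oracle evaluates (4), replaces the displayed vector $e$ in block $\iota$ by a fresh copy of $Y$ if $\iota\le T$, and adds an independent $G\sim\mathcal N(0,I/(TD))$.

The resulting noise is absolutely continuous and $k$-wise symmetric, with $p$-th moment at most $(1+\lambda)^p$. Apart from $G$, block $i$ of the reply is a multiple of $x_i$ if $i>\iota$, and a combination of $x_i$ and $Y$ if $i=\iota$.

*Step 2: few samples do not approximate $e$.* Let $N\le T/(2048\beta)$ and $B=\lfloor1/(1024\beta)\rfloor$. Draw in advance all Gaussian vectors $z^t,G^t$, $t\le N+1$, and independent copies $Y_{i,j}$ of $Y$. The $j$-th query with $\iota=i$ uses $Y_{i,j}$. Let $W_i$ be the span of the $i$-th blocks of all the Gaussian vectors, and let
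$$V_i=W_i+\operatorname{span}\{Y_{i,1},\dots,Y_{i,B}\}.$$

Fix $i$ and let $D\to\infty$. Write $m_j,v_j$ for the conditional moments belonging to $Y_{i,j}$, and $\mathbf m=(m_j)_{j\le B}$. By the conditional law of large numbers, almost surely,
$$\langle Y_{i,j},e\rangle\to m_j,\qquad\langle Y_{i,j},Y_{i,l}\rangle\to m_jm_l+v_j\mathbf 1\{j=l\}.$$
The normalized Gaussian blocks become orthonormal, and orthogonal to $e$ and to all $Y_{i,j}$. The limiting Gram matrix of the spanning vectors is invertible. Hence $\|\Pi_{W_i}e\|\to0$ and
$$\|\Pi_{V_i}e\|^2\to\mathbf m^\top\big(\operatorname{diag}(v_j)+\mathbf m\mathbf m^\top\big)^{-1}\mathbf m\le\sum_{j\le B}\frac{m_j^2}{v_j}.$$
The last sum has mean at most $1/1024$, so it is at least $1/64$ with probability at most $1/16$.

Call block $i$ *good* if $\|\Pi_{V_i}e\|\le1/8$. Choose $D$ so large that each block is good with probability at least $7/8$, and that $\max_i\|\Pi_{W_i}e\|\le1/8$ with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ this last bound holds and more than $T/2$ blocks are good. We work on this event.

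*Step 3: each good block costs more than $B$ queries.* Suppose that one of $x^1,\dots,x^{N+1}$ has $\iota=T+1$. Fix a good block $i$, and let $t$ be the first time with $\iota(x^t)>i$.

For $j>i$, Step 1 and induction on time show that $x_j^t\in W_j$, so $q_j(x^t)\le1/8$. Therefore $q_i(x^t)>1/8$, which forces $x_i^t\notin V_i$. If at most $B$ earlier queries had $\iota=i$, the same induction would give $x_i^t\in V_i$. So at least $B+1$ queries had $\iota=i$.

Summing over good blocks gives $N>(B+1)T/2>T/(2048\beta)$, a contradiction. Every point thus has $q_T\le1/8$, and Lemma 3 gives $\|\nabla f(x^t)\|\ge1/4$ for all $t\le N+1$.

*Step 4: scaling.* Put $\gamma=16\varepsilon$, $T=\lfloor L\Delta/(2L_0\gamma^2)\rfloor$ and
$$F(x)=\frac{L_0\gamma^2}{L}\,f\Big(\frac{Lx}{L_0\gamma}\Big),$$
and multiply the replies by $\gamma$. Assumption 1 holds, the gradient bound becomes $4\varepsilon$, and $T\ge cL\Delta/\varepsilon^2$. Since we may assume $\varepsilon\le\sigma/32$, Assumption 2 holds provided that $\lambda\le\sigma/(32\varepsilon)$.

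Let $u=\sigma/(k\varepsilon)$. If $u\ge32C_0$, use Lemma 2 with $H_p(\ell)=(u/(32C_0))^p$. For $p>1$ we have $H_p(\ell)\le\ell^{p-1}/(p-1)$, so $\ell\ge cu^{p/(p-1)}$. For $p=1$ we have $\ell=\exp(u/(32C_0)-1)$. In both cases we may take
$$1/\beta\ge ck^2\ell\ge c(\sigma/\varepsilon)^2\,\mathcal R_p(cu).$$

If $u<32C_0$, which includes $k=\infty$, take the $y_i$ i.i.d. Gaussian with mean $1$ and standard deviation $\sigma/(32\varepsilon)$. Then $1/\beta=(\sigma/(32\varepsilon))^2$, while $\mathcal R_p(cu)$ is bounded. In either case, $T/(2048\beta)$ is at least the bound in the theorem. ∎

### 4.2 A matching upper bound

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\varepsilon\le\min\{\sigma,\sqrt{L\Delta}\}$. With parameters chosen from $p,k,\sigma,L,\Delta,\varepsilon$, Algorithm 1 returns $\widehat x$ with $\mathbb E\|\nabla F(\widehat x)\|\le7\varepsilon$ after at most*
$$C\,\frac{L\Delta\sigma^2}{\varepsilon^4}\,\mathcal R_p\Big(\frac{C\sigma}{k\varepsilon}\Big)$$
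*queries, where $C$ depends only on $p$.*

Replacing $\varepsilon$ by $\varepsilon/7$ completes (1). The algorithm never uses the basis in which the noise is $k$-wise symmetric, so that basis may be unknown and may vary with $x$.

*Proof.* If $k>\sigma/\varepsilon$, replace $k$ by $\lfloor\sigma/\varepsilon\rfloor$. This preserves Assumption 2 and changes the claimed bound by at most a constant factor. Put $u=\sigma/(r\varepsilon)$, so that $1\le u\le2\sigma/(k\varepsilon)$. Let $A\ge1$ be a large constant.

For $p>1$, choose
$$\rho=2,\qquad\tau_0=A\varepsilon u^{\frac p{p-1}},\qquad n=\lceil A^2r^2u^{\frac p{p-1}}\rceil .$$
Since $b(\lambda)\le(\sigma/\lambda)^p$ and $p/(p-1)\ge2$,
$$\mathcal E\le\Big(\frac{A^{1-p}}{1-2^{1-p}}+\frac3A\Big)\varepsilon .$$

For $p=1$, put $J=\lceil Au\rceil$ and choose
$$\rho=2^J,\qquad\tau_0=2^I\varepsilon,\qquad n=\lceil A^2\rho^2\sigma^2/\varepsilon^2\rceil,$$
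where $I$ is drawn uniformly from $\{0,\dots,J-1\}$ at each iteration. For $\lambda_l=2^lr\varepsilon$ and any $y\ge0$, summing two geometric series gives $\sum_{l\ge0}\lambda_l\min\{1,y^2/\lambda_l^2\}\le4y$. Hence
$$\mathbb E_I\sum_j\tau_jb_j\le\frac{4\sigma}{rJ}\le\frac{4\varepsilon}{A}.$$
The other two terms of $\mathcal E$ are each at most $\varepsilon/A$. Thus $\mathcal E\le402\varepsilon/A$ with probability at least $0.99$.

In both cases $\tau_0\ge\varepsilon$. For large $A$, Lemma 5 therefore gives $\|\widehat g-\nabla F(x)\|\le\varepsilon$ with conditional probability at least $3/4$. Also,
$$n\le C(\sigma/\varepsilon)^2\,\mathcal R_p\big(C\sigma/(k\varepsilon)\big).$$

Let $h=\widehat g/\|\widehat g\|$, with $h=0$ if $\widehat g=0$. When the estimate is accurate, $\langle\nabla F(x),h\rangle\ge\|\nabla F(x)\|-2\varepsilon$. Otherwise this inner product is at least $-\|\nabla F(x)\|$. By smoothness, the next iterate $x^+$ satisfies
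$$\mathbb E[F(x^+)\mid x]\le F(x)-\frac{\varepsilon}{2L}\|\nabla F(x)\|+\frac{5\varepsilon^2}{2L}.$$
Summing over $T=\lceil L\Delta/\varepsilon^2\rceil$ iterations yields
$$\mathbb E\|\nabla F(\widehat x)\|\le\frac{2L\Delta}{\varepsilon T}+5\varepsilon\le7\varepsilon .$$
The number of queries is $3nT$. ∎

## 5 Analytical examples

**Example 1 (the restriction on methods is necessary).** We recall why the element-wise median of three replies works for $k=p=1$; compare [7, 9]. Marginal symmetry makes it unbiased. For real numbers, $\operatorname{med}(a_1,a_2,a_3)^2\le\sum_{i<j}|a_i||a_j|$. Summing over coordinates and using Cauchy–Schwarz and independence,
$$\mathbb E\|\operatorname{med}(\nu^1,\nu^2,\nu^3)\|^2\le\sum_{i<j}\mathbb E\big[\|\nu^i\|\|\nu^j\|\big]\le3\sigma^2 .$$
By Fact A.3, $\mathcal O(L\Delta\sigma^2/\varepsilon^4)$ queries suffice when $\varepsilon\le\min\{\sigma,\sqrt{L\Delta}\}$. The factor $\mathcal R_p$ in (1) is thus a cost of ignoring the coordinates, even though smoothness, noise and stationarity are all measured in the Euclidean norm.

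**Example 2 (no finite order suffices for the medoid).** Fix a finite $k$ and $M\ge3$. We construct $k$-wise symmetric noise with $\mathbb E\|\nu\|^2\le11$ for which the medoid of $M$ samples has bias at least $1/2$. Recall that the medoid is the sample with the least sum of distances to the others.

For large $Q$ and $0\le j\le k$, let $\lambda_j=\prod_{0\le i\le k,\,i\ne j}Q^i/(Q^i-Q^j)$. By Lagrange interpolation, the signed measure $\delta_0-\sum_j\lambda_j\delta_{Q^j}$ annihilates polynomials of degree at most $k$. Normalize its positive and negative parts to obtain variables $V_+$ and $V_-$ with the same first $k$ moments. As $Q\to\infty$, we have $\lambda_j\sim(-1)^jQ^{-j(j+1)/2}$, so
$$\mathbb P(V_+=0)\to1,\qquad\mathbb P(V_-=1)\to1,\qquad\mathbb EV_\pm\to1 .$$

Let $s$ be a fair sign and draw $V$ from the law of $V_s$. Put $\nu=(s,w)\in\mathbb R^{1+D}$. Given $(s,V)$, the coordinates of $w$ are independent. Each equals $\pm3\sqrt{Q^k/D}$ with probability $V/(2Q^k)$ for each sign, and is zero otherwise. The conditional law of any $k$ of them is symmetric and is a polynomial in $V$ of degree at most $k$. They are therefore independent of $s$, and $\nu$ is $k$-wise symmetric. Also, $\mathbb E\|\nu\|^2=1+9\,\mathbb EV\le11$ for large $Q$.

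Take $Q$ large and then $D$ large. With probability close to one, the squared distance between two samples is close to $0$, $13$ or $18$, according as their signs are $(+,+)$, $(+,-)$ or $(-,-)$. Suppose there are $a\ge1$ positive and $b\ge1$ negative samples. Up to an arbitrarily small error, the distance sum of a negative sample exceeds that of a positive one by
$$(a-1)\sqrt{13}+(b-1)(\sqrt{18}-\sqrt{13})>0 .$$
The medoid thus has $s=1$ with probability close to $1-2^{-M}$, and its first coordinate has mean at least $1/2$.

Now run R-SGD-Mini with $M$ chunks of size one and a constant step in $(0,1]$ on $F(x)=\|x\|^2/2$. The first coordinate of $\mathbb Ex^t$ converges to minus this bias, so $\liminf_t\mathbb E\|\nabla F(x^t)\|\ge1/2$.

## 6 Conclusion

We determined the dimension-free sample complexity of coordinate-free methods under $k$-wise symmetric noise, up to constants for $p>1$ and up to constants also in the exponent for $p=1$. Within this class, the complexity of medoid sampling is optimal under full symmetry. For $p<2$, a different estimator retains it down to symmetry of order $\sigma/\varepsilon$, and no coordinate-free or span method retains it below that order.

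Our lower bound uses a large dimension that we have not quantified, and our upper bound concerns the expected gradient norm rather than its square. The complexity in a prescribed dimension, and a polynomial-time estimator attaining (1), are left open.

## Appendix A: Standard results

Here $P_n$ is the empirical measure of $n$ independent copies of a random vector $X$ with law $P_X$.

**Fact A.1** (symmetrization and contraction; see [18, Theorem 4.12]). If $\varphi$ is $K$-Lipschitz and $\varphi(0)=0$, then
$$\mathbb E\sup_{\|\theta\|\le1}|(P_n-P_X)\varphi(\langle\theta,\cdot\rangle)|\le4K\sqrt{\mathbb E\|X\|^2/n}.$$

**Fact A.2** (the VC bound [19, Theorem 8.3.23], with the Efron–Stein inequality). In dimension $d'\ge1$,
$$\mathbb E\sup_H|P_n(H)-P_X(H)|^2\le Cd'/n,$$
where $H$ ranges over halfspaces.

**Fact A.3** ([17]). Under Assumption 1, with unbiased noise of variance at most $\sigma^2$, SGD achieves $\mathbb E\|\nabla F(\widehat x)\|^2\le\varepsilon^2$ in $\mathcal O(1+L\Delta/\varepsilon^2+L\Delta\sigma^2/\varepsilon^4)$ steps.
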